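# Little Is Not Enough: On Hard Tasks, Federated Learning Exposes as Many Records as Data Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated protocols try to protect records by limiting what clients send: parameters instead of data, soft labels instead of parameters, hard labels instead of soft labels. For hard labels, measured membership inference is close to chance even without added noise. We prove that on tasks of large statistical query dimension, no choice of messages provides such protection. If the clients are too small to learn alone and the protocol succeeds, an honest-but-curious, computationally unbounded server can pick out training records from among decoys without a single false accusation. For noisy parities, the number it identifies is $1-o(1)$ times the centralized sample complexity. Pooling a raw subsample is therefore optimal, including the leading constant. For linear classifiers on $d$-dimensional Gaussian features, every protocol whose excess error $\alpha$ beats the local rate by a logarithmic factor exposes $\widetilde\Omega(d/\alpha^2)$ records. A trusted curator solves both tasks with pure differential privacy. We also show that audits which score one record at a time can miss this exposure entirely.

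## 1 Introduction

*Can clients learn from each other without letting the server find out whose records they hold?* Abourayya et al. (2025) give evidence that they can. In their federated co-training protocol (FedCT), clients exchange only hard labels on a public unlabeled dataset. Accuracy is comparable to that of parameter averaging, while membership inference attacks reach an AUC of only 0.51 to 0.53. No noise is needed to obtain these numbers.

Existing theory does not say how far this can go. A lower bound for differential privacy does not settle the matter, because a protocol can violate differential privacy through a single record, or only against an attacker who knows all other records. A protocol that reaches centralized accuracy while hiding nearly everyone would still be valuable.

We show that no such protocol exists in general, even for linear classifiers. Our lower bound allows arbitrary messages, local learners, noise and public unlabeled data, and exponentially many rounds. The attacker knows none of the training records in advance.

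Our contributions are:

- (i) A tracing attack against every federated protocol that identifies at least $(1-o(1))\log M/I$ records. Here $M$ is the number of nearly orthogonal targets and $I$ bounds the information in one noisy label. For binary targets, raw pooling matches this bound (Theorem 1, Proposition 1).
- (ii) An exposure bound for agnostic learning of linear classifiers that is tight up to one logarithm (Corollary 1).
- (iii) A protocol that exposes almost all records although every record-wise audit reports an AUC of $1/2+o(1)$ (Proposition 2).

## 2 Related Work

**Tracing and Memorization:** Tracing is provably possible against accurate algorithms for mean estimation (Dwork et al. 2015) and convex optimization (Attias et al. 2024; Voitovych et al. 2025). Brown et al. (2021) give tasks on which accurate models must memorize. These results attack the output of a central learner. Our tasks have accurate and private central learners, so the exposure is caused by federation itself. To our knowledge, this is the first tracing theorem of that kind.

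**Privacy Without a Trusted Server:** Kasiviswanathan et al. (2011) relate local differential privacy to statistical queries and deduce that parities need exponentially many records. Feldman and Ghazi (2017) extend this to batches of records. Both assume differential privacy. We assume no privacy property and determine how many records are lost.

**Bounded Memory:** Following Raz (2016), Garg et al. (2021) proved memory lower bounds for noisy parities, which have recently been made optimal (arXiv:2612.49123, arXiv:2612.50783). Such bounds count bits. They do not imply tracing, since a long transcript of randomized responses identifies nobody.

**Proof Techniques:** We adapt the decomposition into fixed and dense coordinates from communication complexity (Göös et al. 2016; Kothari, Meka and Raghavendra 2017). Our count of false accusations is in the spirit of the encoding argument of Alweiss et al. (2021). Stopping once the posterior is large follows Raz. Sandwiching by polynomials and counting correlated targets (Blum et al. 1994) are standard. Periodic labels were used for computational hardness of Gaussian halfspaces by Diakonikolas, Kane and Ren (2023).

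## 3 Tracing in Federated Learning

**Preliminaries:** Records lie in $\mathcal Z=\mathcal X\times\{\pm1\}$, and logarithms are natural. Each of $m$ clients holds $n$ iid records, $D^i\in\mathcal Z^n$. We write $N=mn$.

A *protocol* consists of at most $T$ client messages, each a finite bit string. The earlier messages and the public randomness determine who speaks. The speaker may also use its own data and its own coins. The public randomness includes the server's coins and any public unlabeled dataset. Clients have no shared secrets and no channel hidden from the server. At the end, client $i$ computes a classifier $h^i$ from the transcript, the public randomness and its own data and coins. It need not publish $h^i$. This model covers federated averaging, distillation, and FedCT with any consensus rule or noise mechanism.

Fix a feature distribution $\mu$. Functions $f_1,\dots,f_M:\mathcal X\to[-1,1]$ are *$\gamma$-orthogonal* if $|\mathbb E_\mu f_\theta f_{\theta'}|\le\gamma$ for all $\theta\ne\theta'$. For $\rho\in(0,1/2]$, let $P_\theta$ be the distribution with $x\sim\mu$ and $\mathbb E[y\mid x]=\rho f_\theta(x)$. Under $P_0$, the label is instead a fair coin. The error of a classifier under $P_\theta$ is
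$$\operatorname{err}_\theta(h)=\tfrac12\big(1-\rho\,\mathbb E_\mu hf_\theta\big).$$
One record carries at most
$$I(\rho)=\tfrac12\big[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\big]\in[\rho^2/2,\rho^2]$$
nats of information about $\theta$.

**Attack Model:** We use the supersample game of Steinke and Zakynthinos (2020), with $W\ge2$ candidates. For each of the $N$ record slots, the true record is shuffled with $W-1$ fresh decoys from the same distribution. The server follows the protocol. It knows the data distribution and sees the transcript and the candidates. It then *names* one candidate in some slots and abstains in the others. Naming a decoy is a *mistake*. Without the transcript, $k$ names are all correct with probability $W^{-k}$.

**A Tracing Attack:** Fix a failure probability $\delta\in(0,1/2]$ and a slack $\kappa\in(0,1/3)$, and set
$$\Gamma=100NW/\delta .$$
All densities are taken with respect to products of $P_0$. For a transcript prefix $t$, let $p_\theta(t)$ and $p_0(t)$ be its probabilities under $P_\theta$ and $P_0$, given the public randomness. Let $R_\theta(t)=p_\theta(t)/p_0(t)$. Let $q_i^t$ be the density of $D^i$ given $t$ under $P_0$. For a density $u$ on $\mathcal Z^n$ and $A\subseteq[n]$, let $u_A$ be its marginal on the slots in $A$.

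Algorithm 1 runs through groups of records in decreasing order of how strongly the transcript points to them. It names the first group that it finds among the candidates.

> **Algorithm 1: Federated Tracing**
>
> Let $t$ be the shortest prefix with $R_\theta(t)\ge M^{1-\kappa}$, or the whole transcript if there is none. For each client $i$:
>
> 1. Set $u\leftarrow q_i^t$ and $s\leftarrow\sup u$.
> 2. For each $A\subseteq[n]$, including $\emptyset$, in a fixed order:
>    - (a) Set $E\leftarrow\{z\in\mathcal Z^A: u_A(z)>s\Gamma^{|A|}\}$.
>    - (b) If some choice of one candidate per slot of $A$ lies in $E$, name these candidates and move to the next client.
>    - (c) Set $u(z)\leftarrow u(z)\,\mathbf 1\{z_A\notin E\}$.
> 3. Halve $s$ and return to step 2.

**Exposure Analysis:** Call a run *successful* if $\operatorname{err}_\theta(h^i)\le\frac12-\frac{\rho}{2\Gamma}$ for some client $i$. This asks for only a slight advantage over guessing.

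**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let $f_1,\dots,f_M$ be $\Gamma^{-4}$-orthogonal, and suppose*
$$C_0\big(n\rho^2+\log(m/\delta)\big)\log\Gamma+\log T\le\kappa^2\log M.\tag{1}$$
*Run any protocol on data from $P_\theta$, with $\theta$ uniform in $[M]$. With probability at least $1-\delta$, Algorithm 1 makes no mistake and, if the run is successful, names at least*
$$k=(1-3\kappa)\,\frac{\log M}{I(\rho)}$$
*records.*

For binary targets, a client with $n\rho^2\gg\log M$ can learn alone and send nothing. Thus the restriction on $n$ in (1) is necessary up to the factor $O(\kappa^{-2}\log\Gamma)$.

*Proof (sketch).* The list built in step 2 splits each dataset into a fixed part and a remainder whose marginals have bounded density. For almost every $\theta$, the signs $yf_\theta(x)$ in the remainder look independent to low-degree polynomials. Since one client holds little information, its likelihood ratio is sandwiched by such polynomials. The remainders therefore say almost nothing about $\theta$, and the fixed parts must supply about $\log M$ nats. Clients may choose which records to reveal, but a second use of the sandwich limits each fixed record to about $I(\rho)$ nats. Finally, the order of the list charges a factor of about $W/\Gamma$ for each decoy in a group. So the first group found among the candidates is the true fixed part. The full proof is in App. A. ∎

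**Optimality of Pooling:** For binary targets, the constant in Theorem 1 is sharp.

**Proposition 1.** *Let the $f_\theta$ be $\Gamma^{-4}$-orthogonal and $\{\pm1\}$-valued, and let $k'=\lceil(1+\kappa)\log M/I(\rho)\rceil\le N$. If the clients send $k'$ raw records and nothing else, the server recovers $\theta$ with probability at least $1-20/(\kappa^2\log M)$.*

The proof is in App. B. The other $N-k'$ records are independent of the transcript and hence perfectly hidden.

For example, the $2^d$ parities on $\mathbb F_2^d$ are exactly orthogonal. Let $N$, $W$, $T$ and $1/\delta$ be polynomial in $d$, and let $n\rho^2=o(d/\log d)$. If the federation holds enough data to learn, the least number of exposed records is
$$(1\pm o(1))\,\frac{d\log 2}{I(\rho)}.$$
By Fano's inequality and Proposition 1, this is also the number of records that a central learner needs in total.

## 4 Consequences for Hard-Label Sharing

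**Linear Classifiers:** The same obstruction holds for the most basic model class.

**Corollary 1.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Suppose*
$$d\ge C_1(\log^2\Gamma+\log T),\qquad \alpha\le c_1\min\left\{\frac{\sqrt{d/n}}{\log\Gamma},\ \frac1{\sqrt{\log\Gamma}}\right\}.$$
*Suppose a protocol, on every distribution with features $\mathcal N(0,I_d)$, gives some client a classifier within $\alpha$ of the error of the best linear classifier with probability at least $p$. Then on one such distribution, with probability at least $p-\delta$, Algorithm 1 names at least*
$$\frac{c_1\,d}{\alpha^2\log\Gamma}$$
*records without a mistake.*

The proof is in App. C. Local training has excess error $O(\sqrt{d/n})$, and pooling $O(d/\alpha^2)$ raw records gives excess error $\alpha$. So once collaboration gains a logarithmic factor, no protocol improves on pooling by more than another logarithm. At the centralized rate $\alpha\asymp\sqrt{d/N}$, the server identifies $\Omega(N/\log\Gamma)$ records.

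**Differential Privacy:** A trusted curator can apply the exponential mechanism to a net of linear classifiers (Kasiviswanathan et al. 2011). This gives $\epsilon$-differential privacy and excess error $\alpha$ from $\widetilde O(d/\alpha^2+d/(\epsilon\alpha))$ records. Against it, $k$ names are all correct with probability at most $(e^\epsilon/(e^\epsilon+W-1))^k$.

Noise added by the clients cannot match this. Suppose the transcript is $(\epsilon,\delta')$-differentially private. Exchanging the member of one slot with a decoy gives, for that slot,
$$\Pr(\text{correct name})\le \frac{e^\epsilon}{W-1}\Pr(\text{mistake})+\delta'.$$
Suppose Theorem 1 applies with $\delta=1/4$ and $W\ge1+e^\epsilon N$, and the protocol succeeds with probability $3/4$. Summing over slots gives $\delta'\ge(k-1)/(2N)$. This is of the same order as the guarantee for publishing each record with probability $k/N$.

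**Record-Wise Audits:** For $W=2$, correctly naming a fraction $\varphi$ of the records gives an AUC of $1-(1-\varphi)^2/2$. Algorithm 1 examines candidates jointly, whereas a *record-wise* audit scores each candidate using only that candidate, the transcript and the distribution. The difference can be as large as possible.

**Proposition 2.** *For parities with $\rho=1/2$ and $m=\lceil\sqrt d\rceil$, there is a one-round protocol with $N=(1+o(1))d\log2/I(\rho)$ such that, as $d\to\infty$:*

- *(a) the server recovers $\theta$ with probability $1-o(1)$;*
- *(b) every record-wise audit has AUC at most $1/2+o(1)$;*
- *(c) for $W=2$, with probability $1-o(1)$, Algorithm 1 names $(1-o(1))N$ records without a mistake.*

The proof is in App. D.

## 5 Discussion and Conclusion

Algorithm 1 is not efficient. Under standard cryptographic assumptions this is unavoidable, since clients could run secure computation through the server. The theorem also does not cover secure aggregation with keys shared in advance. On our tasks, protection has to come from assumptions like these, or from a trusted party.

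Our hard distributions have noisy labels and are chosen for the worst case. They do not contradict the measurements of Abourayya et al. on image data. They do show that those measurements cannot be turned into a general guarantee, and that a record-wise AUC near $1/2$ does not by itself certify privacy. It remains open whether the factor $\log\Gamma$ in (1) can be removed, and whether a record-wise attack suffices for linear classifiers.

On tasks with many nearly orthogonal binary targets, the number of exposed records is set by what has to be learned. Hard labels, soft labels and parameters cannot bring it below the number that pooling exposes.

# Supplementary Material

This appendix proves Theorem 1 (App. A), Proposition 1 (App. B), Corollary 1 (App. C) and Proposition 2 (App. D).

## A Proof of Theorem 1

### A.1 Conventions

Fix the public randomness, which is independent of $\theta$ and of the data. Pad the protocol to exactly $T\ge1$ messages.

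We may assume that each $f_\theta$ is $\{\pm1\}$-valued. To see this, append to $x$ a uniform $v\in[-1,1]^M$ and replace $f_\theta(x)$ by $\operatorname{sign}(f_\theta(x)-v_\theta)$. This preserves the correlations between distinct targets, the law of $(x,y)$, and the errors of all classifiers of $x$. The protocol ignores $v$, and therefore so does the attack.

Write $\chi_\theta(x,y)=yf_\theta(x)$, which is a fair sign under $P_0$. For a tuple $z$ of $r$ records and $b\ge0$, suppress $\theta$ and put
$$G_b(z)=b\sum_j\chi_\theta(z_j),\qquad L_b(z)=e^{G_b(z)}/\cosh^r b .$$
Each $L_b$ has mean 1 under $P_0^r$. Let $a=\operatorname{artanh}\rho\le1.1\rho$. Then $L:=L_a=\prod_j(1+\rho\chi_\theta(z_j))$ is the density of $P_\theta^r$.

Set $\eta=\delta/(100m)$, so that $\Gamma=nW/\eta$. Let $\ell$ be the smallest even integer that is at least $10^4(n\rho^2+\log(1/\eta))$. Put $J=\Gamma^{5\ell}$ and $\Lambda=M^{1-\kappa}$. For $C_0$ large enough, (1) gives $T\Gamma^{7\ell}\le M^{\kappa^2}$. Hence
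$$TJe^{2\ell}\eta^{-3}M^{-\kappa}\le\eta,\qquad 4M^{-\kappa^2/2}\le\eta,\qquad e^{-\ell}\le\eta.\tag{2}$$

### A.2 Dense Measures

A measure $\nu$ on $\mathcal Z^r$, with $r\le n$, is *dense* if its mass $|\nu|$ is at most 1 and its marginal densities satisfy $\nu_B\le2\Gamma^{|B|}$ for all $B$. Let $\xi=1/(2\Gamma)$ and $\chi_\theta^B(z)=\prod_{j\in B}\chi_\theta(z_j)$. Call $\theta$ *exceptional* for $\nu$ if
$$\Big|\int\chi_\theta^B\,d\nu\Big|>\xi^{|B|}\quad\text{for some }B\text{ with }1\le|B|\le\ell .$$

**Lemma 1.** *Let $\nu$ be dense. At most $J$ indices are exceptional for $\nu$. For every other $\theta$ and every $b\in[0,2\rho]$,*
$$\text{(i) }\int L_b\,d\nu\ge|\nu|-\eta,\qquad \text{(ii) }\int_{G_b\le\ell}L_b\,d\nu\le|\nu|+\eta,\qquad\text{(iii) }\nu(G_b>\ell)\le e^{-3\ell}.$$

*Proof.* Fix $B$ of size $j\ge1$, and suppose $K$ indices violate the bound for $B$. The functions $\chi_\theta^B$ have norm 1 and pairwise correlations at most $\Gamma^{-4j}$ in absolute value. Also $\|\nu_B\|_2^2\le2\Gamma^j$. Applying Cauchy–Schwarz to $\nu_B$ and a signed sum of the $K$ functions gives
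$$K^2\xi^{2j}\le2\Gamma^j(K+K^2\Gamma^{-4j}).$$
Since $2\Gamma^{-3j}\le\xi^{2j}/2$, we get $K\le4\Gamma^j\xi^{-2j}\le\Gamma^{4j}$. Summing over $B$ gives at most $\sum_{j=1}^\ell(n\Gamma^4)^j\le J$ exceptional indices.

Now let $\theta$ be non-exceptional and write $G=G_b$. Let $m_j=\int G^jd\nu$. Let $m_j^0$ and $m_j^\xi$ be the $j$-th moments of $G$ when the $r$ signs are independent with mean $0$ and $\xi$, respectively. The multilinear expansion of $G^j$ has nonnegative coefficients and degree at most $j$. Therefore
$$\big|m_j-|\nu|m_j^0\big|\le m_j^\xi-m_j^0\qquad(j\le\ell).\tag{3}$$
In particular, $m_\ell\le m_\ell^\xi$. Note that $n\xi\le\eta/4$. With $\lambda=e^4$,
$$\sum_{j\ge0}\frac{\lambda^jm_j^\xi}{j!}=(\cosh\lambda b+\xi\sinh\lambda b)^r\le e^{n\lambda^2b^2/2+n\xi}\le e^\ell .$$
All terms are nonnegative, so
$$\sum_{j\ge\ell}m_j^\xi/j!\le e^{-3\ell}.\tag{4}$$
Markov's inequality gives (iii), because $\nu(G>\ell)\le m_\ell/\ell^\ell\le m^\xi_\ell/\ell!$.

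Let $\psi(x)=\sum_{j<\ell}x^j/j!$. Since $\ell$ is even, Taylor's theorem gives, for all real $x$,
$$\psi(x)\le e^x,\qquad e^x\mathbf 1\{x\le\ell\}\le\psi(x)+e^\ell x^\ell/\ell! .$$
By (3) and (4),
$$\Big|\int\psi(G)\,d\nu-|\nu|\cosh^rb\Big|\le\big((1+\xi)^r-1\big)\cosh^rb+e^{-3\ell}.$$
Divide by $\cosh^rb\ge1$. Then (i) and (ii) hold with error at most $(1+\xi)^n-1+e^{-3\ell}+e^{-2\ell}\le\eta$. ∎

### A.3 The List Built by the Attack

Given the data, the probability of a prefix $t$ factors as $\prod_i w_i(t,D^i)$. Each $w_i$ takes values in $[0,1]$ and changes only when client $i$ speaks. Hence the datasets remain independent given $t$, and $q_i^t=w_i/\mathbb E_0w_i$ is bounded. Write $Q_i^t$ for the law with density $q_i^t$. Then
$$R_\theta(t)=\prod_iR^i_\theta(t),\qquad R^i_\theta(t)=\int L\,dQ_i^t .$$
Under $P_\theta$, the density of $D^i$ given $t$ is $q_i^tL/R_\theta^i(t)$.

Fix $t$ and $i$, and run steps 1–3 of Algorithm 1 forever, omitting the test 2(b). Number the iterations $\sigma=1,2,\dots$. Let $A_\sigma,s_\sigma,E_\sigma$ be the values in iteration $\sigma$, and let $u^\sigma$ be the density at its start. None of these depends on $\theta$. For a dataset $D$, let $\sigma(D)$ be the first $\sigma$ with $D_{A_\sigma}\in E_\sigma$. Thus $u^\sigma(D)=q_i^t(D)\mathbf 1\{\sigma(D)\ge\sigma\}$.

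Once a set $B$ has been processed at level $s$, we have $u_B\le s\Gamma^{|B|}$ everywhere, and later iterations only decrease $u$. Together with the initial choice of $s$, this gives
$$u_B^\sigma\le2s_\sigma\Gamma^{|B|}\ \text{ for all }B,\qquad u^\sigma_{A_\sigma}>s_\sigma\Gamma^{|A_\sigma|}\ \text{ on }E_\sigma.\tag{5}$$
The case $B=\emptyset$ shows that the remaining mass tends to zero. So $\sigma(D)$ is finite almost surely.

The *piece* of $D$ is $\pi=(\sigma,z)$, where $\sigma=\sigma(D)$ and $z=D_{A_\sigma}$. We call $z$ the *fixed part*. Under $Q_i^t$, the piece has density $u^\sigma_{A_\sigma}(z)$ on $z\in E_\sigma$. Given the piece, the remaining records have density $u^\sigma(z,\cdot)/u^\sigma_{A_\sigma}(z)$. Call this law $\nu_\pi$. It is dense by (5).

The attack on client $i$ stops no later than iteration $\sigma(D^i)$. If it names no decoy, it stops exactly there and names the fixed part.

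### A.4 The Stopped Transcript

Let $t^*$ be the prefix chosen by Algorithm 1. Call a prefix $t$ *regular* for $\theta$ if $R_\theta^i(t)\ge\eta$ for all $i$ and $R_\theta(t)\le\Lambda e^\ell/\eta^2$. Call the run *typical* if $t^*$ is regular and $L(D^i)\le e^\ell$ for all $i$.

**Lemma 2.** *The run is typical with probability at least $1-3m\eta$.*

*Proof.* Fix $\theta$ and $i$. Each of the following events has probability at most $\eta$.

- $L(D^i)>e^\ell$. This follows from $\mathbb E_\theta L(D^i)=(1+\rho^2)^n$.
- $R^i_\theta(t)<\eta$ at some prefix. The process $1/R_\theta^i$ is the likelihood ratio of the transcript for replacing client $i$'s distribution by $P_0$. It is a nonnegative martingale of mean 1, so Ville's inequality applies.
- $R^i_\theta(t^*)>L(D^i)/\eta$. This follows from $\mathbb E_\theta[R_\theta^i(t)/L(D^i)\mid t]=1$.

Suppose none of them occurs for any $i$. Before the last message of $t^*$ we have $R_\theta<\Lambda$. That message changes one factor, from at least $\eta$ to at most $e^\ell/\eta$. So $t^*$ is regular. ∎

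We use two consequences of regularity. First, at a regular prefix, every event $\mathcal E$ about $D^i$ satisfies
$$\Pr\nolimits_\theta\big(\mathcal E,\ L(D^i)\le e^\ell\mid t\big)\le(e^\ell/\eta)\,Q_i^t(\mathcal E).\tag{6}$$
Second, suppose $\beta(t,\theta)\ge0$ and $\sum_\theta\beta(t,\theta)\le J$ for every $t$. Then for uniform $\theta$,
$$\mathbb E\Big[\mathbf 1\{t^*\text{ regular}\}\,\frac{e^\ell}\eta\,\beta(t^*,\theta)\Big]\le\frac{e^\ell}{\eta M}\cdot\frac{\Lambda e^\ell}{\eta^2}\sum_tp_0(t)\,J\le\eta.\tag{7}$$
The sum is over prefixes of lengths $1,\dots,T$, so $\sum_tp_0(t)=T$. The last step is (2).

### A.5 Success Requires a Large Likelihood Ratio

**Lemma 3.** *The probability that the run is typical and successful while $R_\theta(t^*)<\Lambda$ is at most $m\eta$.*

*Proof.* Suppose a classifier $h$ has $\mathbb E_\mu hf_\theta\ge1/\Gamma$ for $K$ indices. Cauchy–Schwarz gives $K^2\Gamma^{-2}\le K+K^2\Gamma^{-4}$, so $K\le2\Gamma^2\le J$.

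If $R_\theta(t^*)<\Lambda$, then $t^*$ is the whole transcript. The view of client $i$ consists of this transcript and its own data and coins. Its likelihood ratio against $P_0$ is $L(D^i)R_\theta(t^*)/R_\theta^i(t^*)$, which is at most $\Lambda e^\ell/\eta$ on the event in question. Each view determines $h^i$, which succeeds for at most $J$ indices. Averaging over $\theta$, client $i$ contributes at most $\Lambda e^\ell J/(\eta M)\le\eta$. ∎

### A.6 A Large Likelihood Ratio Requires Many Fixed Records

Let $\pi_i$ be the piece of $D^i$ at $t^*$, with fixed part $z^i$. Let $K^*$ be the total number of fixed records.

**Lemma 4.** *The probability that the run is typical, $R_\theta(t^*)\ge\Lambda$ and $K^*<k$ is at most $(2m+1)\eta$.*

*Proof.* We first discard two events for each client, both within typical runs.

The first is that $\theta$ is exceptional for $\nu_{\pi_i}$. Let $\beta(t,\theta)$ be the $Q_i^t$-probability of this event. Lemma 1 gives $\sum_\theta\beta(t,\theta)\le J$. By (6) and (7), the event has probability at most $\eta$.

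The second is that $\theta$ is not exceptional, but $G_a>\ell$ on the remainder of $D^i$. By (6) and Lemma 1(iii), its probability is at most $e^{-2\ell}/\eta\le\eta$.

Now fix $\theta$. Let $F$ be the event that $R_\theta(t^*)\ge\Lambda$, that $K^*<k$, and that $\theta$ is exceptional for none of the $\nu_{\pi_i}$. It is determined by $t^*$ and the pieces. Under $P_0$, given these, the remainders are independent with laws $\nu_{\pi_i}$. Put $Y_b=\prod_iL_b(z^i)$. Changing measure to $P_0$ and applying Lemma 1(ii) gives
$$\Pr\nolimits_\theta(F,\ G_a\le\ell\text{ on every remainder})\le(1+\eta)^m\,\mathbb E_0[\mathbf 1_FY_a]\le2\,\mathbb E_0[\mathbf 1_FY_a].\tag{8}$$

The fixed records are selected by the protocol, so we cannot treat them as independent. Instead take $b=(1+\kappa)a\le2\rho$. Lemma 1(i) gives
$$1=\mathbb E_0\prod_iL_b(D^i)\ge(1-\eta)^m\,\mathbb E_0[\mathbf 1_FY_b],$$
so $\mathbb E_0[\mathbf 1_FY_b]\le2$.

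For a sign $\chi$ we have $(1+\rho\chi)^{1+\kappa}=c\,e^{b\chi}/\cosh b$, where $c\ge1$ is the mean of the left side over a fair sign. By the binomial series,
$$c=1+\sum_{j=2,4,\dots}\binom{1+\kappa}j\rho^j\le1+\kappa(1+\kappa)\sum_{j=2,4,\dots}\frac{\rho^j}{j(j-1)}=1+\kappa(1+\kappa)I(\rho).$$
Hence, on $F$,
$$Y_a^{1+\kappa}=c^{K^*}Y_b\le M^{\kappa(1+\kappa)(1-3\kappa)}\,Y_b\le M^{\kappa(1-2\kappa)}\,Y_b .$$
Also $\Pr_0(F)\le1/\Lambda$, since $\mathbb E_0R_\theta(t^*)=1$. Hölder's inequality now gives
$$\mathbb E_0[\mathbf 1_FY_a]\le\Big(\Lambda^{-\kappa}\cdot2M^{\kappa(1-2\kappa)}\Big)^{1/(1+\kappa)}\le2M^{-\kappa^2/2}.$$
By (2), the probability in (8) is at most $\eta$. ∎

### A.7 The Attack Names No Decoy

**Lemma 5.** *The probability that the run is typical and Algorithm 1 makes a mistake is at most $15m\eta$.*

*Proof.* Fix $\theta$, a client $i$ and a regular value $t$ of $t^*$. Write $Q=Q_i^t$ and $R=R_\theta^i(t)$.

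A mistake requires an iteration $\sigma\le\sigma(D^i)$, a nonempty $V\subseteq A=A_\sigma$, and one decoy in each slot of $V$. These decoys, together with the true records on $C=A\setminus V$, must form a point of $E_\sigma$. There are fewer than $W^{|V|}$ choices of decoys. The decoys are independent of the run and have density $L$. So for one choice, the probability given $t$ that this happens and that $L(D^i)\le e^\ell$ is
$$\frac1R\int_{E_\sigma}L(z_V)\left[\int u^\sigma(z_C,w)\,L(z_C,w)\,\mathbf 1\{L(z_C,w)\le e^\ell\}\,dw\right]dz .\tag{9}$$
Here $w$ ranges over $\mathcal Z^{[n]\setminus C}$, and $dw$ and $dz$ denote products of $P_0$.

For $\pi=(\sigma,z)$, let $\nu_{\pi,V}$ be the measure with density $u^\sigma(z_C,\cdot)/(2s_\sigma\Gamma^{|C|})$. By (5) it is dense, and on $E_\sigma$ its normalizer satisfies
$$2s_\sigma\Gamma^{|C|}\le2\,\Gamma^{-|V|}\,u_A^\sigma(z).$$
Thus the bracket in (9) is at most $2\Gamma^{-|V|}u_A^\sigma(z)X$, where
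$$X=\int L(z_C)L(w)\,\mathbf 1\{L(z_C)L(w)\le e^\ell\}\,d\nu_{\pi,V}(w).$$
Always $X\le e^\ell$. If $\theta$ is not exceptional for $\nu_{\pi,V}$, split the integral according to whether $G_a(w)\le\ell$. Lemma 1(ii) and (iii) then give $X\le2L(z_C)+e^{-2\ell}$.

Let $g(\pi)$ indicate that $\theta$ is not exceptional for $\nu_\pi$. Let $\phi(\pi,V)$ indicate that $\theta$ is exceptional for $\nu_\pi$ or for $\nu_{\pi,V}$. Since $L(z_V)\le2^{|V|}$, in all cases
$$L(z_V)X\le2^{|V|}\big(2g(\pi)L(z)+e^{-2\ell}+e^\ell\phi(\pi,V)\big).$$
Summing $\int_{E_\sigma}u_A^\sigma(z)(\cdot)\,dz$ over $\sigma$ is the same as taking the expectation over the piece under $Q$. So the probability given $t$ of a mistake at client $i$ with $L(D^i)\le e^\ell$ is at most
$$\frac2R\;\mathbb E_Q\sum_{\emptyset\ne V\subseteq A_\sigma}\Big(\frac{2W}\Gamma\Big)^{|V|}\big(2g(\pi)L(z)+e^{-2\ell}+e^\ell\phi(\pi,V)\big).$$
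The weights sum to at most $(1+2W/\Gamma)^n-1\le e^{2\eta}-1\le3\eta$. We bound the three terms separately.

- Lemma 1(i) gives $R=\mathbb E_Q\big[L(z)\int L\,d\nu_\pi\big]\ge(1-\eta)\,\mathbb E_Q[g(\pi)L(z)]$. The first term is at most $12\eta/(1-\eta)\le13\eta$.
- Since $R\ge\eta$, the second term is at most $6e^{-2\ell}\le\eta$.
- The third term is at most $(e^\ell/\eta)\beta(t,\theta)$, where $\beta=2\,\mathbb E_Q\sum_V(2W/\Gamma)^{|V|}\phi(\pi,V)$. Lemma 1 gives $\sum_\theta\beta\le12\eta J\le J$. By (7), this term contributes at most $\eta$ after averaging over $\theta$ and $t^*$.

Summing over the clients proves the lemma. ∎

By Lemmas 2–5, outside an event of probability at most $22m\eta\le\delta$, the attack makes no mistake and success implies $K^*\ge k$. Without a mistake, the attack names exactly the $K^*$ fixed records. This proves Theorem 1. ∎

## B Proof of Proposition 1

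The server outputs the index $\theta'$ that maximizes $S_{\theta'}=\prod_{j\le k'}(1+\rho\chi_{\theta'}(z_j))$.

For $\theta'\ne\theta$, we have $\mathbb E_\theta S_{\theta'}\le(1+\Gamma^{-4})^N\le2$. By Markov's inequality and a union bound, some wrong index reaches $M^{1+\kappa/2}$ with probability at most $2M^{-\kappa/2}\le 2/(\kappa^2\log M)$.

The variable $\log S_\theta$ has mean $v=k'I(\rho)\ge(1+\kappa)\log M$ and variance at most $k'a^2\le2.5v$. Moreover, $v-(1+\kappa/2)\log M\ge3\kappa v/8$. By Chebyshev's inequality, $S_\theta<M^{1+\kappa/2}$ has probability at most $18/(\kappa^2\log M)$. ∎

## C Proof of Corollary 1

By Hoeffding's inequality, each point of $\{\pm d^{-1/2}\}^d$ has absolute inner product above $1/2$ with at most a fraction $2e^{-d/8}$ of the points. Greedy selection gives $M\ge e^{d/8}/2$ unit vectors $v_\theta$ with $|\langle v_\theta,v_{\theta'}\rangle|\le1/2$. Put
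$$\omega=\sqrt{8\log\Gamma},\qquad f_\theta(x)=\sin(\omega\langle v_\theta,x\rangle),\qquad\rho=8\omega\alpha .$$
For small $c_1$ we have $\rho\le1/2$. For $\theta\ne\theta'$, the Gaussian characteristic function gives
$$|\mathbb Ef_\theta f_{\theta'}|=e^{-\omega^2}\sinh\big(\omega^2|\langle v_\theta,v_{\theta'}\rangle|\big)\le e^{-\omega^2/2}=\Gamma^{-4}.$$

The correlation of $\operatorname{sign}\langle v_\theta,x\rangle$ with $f_\theta$ is $\sqrt{2/\pi}\,H(\omega)$, where $H(\omega)=\int_0^\infty e^{-x^2/2}\sin(\omega x)\,dx$. Integration by parts gives $H'=1-\omega H$, and $H(0)=0$. Therefore
$$H(\omega)=\int_0^\omega e^{(x^2-\omega^2)/2}dx\ge\int_0^\omega e^{-\omega(\omega-x)}dx=\frac{1-e^{-\omega^2}}\omega .$$
So some linear classifier has correlation at least $1/(2\omega)$ with $f_\theta$. Every classifier $h$ with excess error at most $\alpha$ then satisfies
$$\mathbb E\,hf_\theta\ge\frac1{2\omega}-\frac{2\alpha}\rho=\frac1{4\omega}\ge\frac1\Gamma .$$
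Hence, for every $\theta$, the run is successful with probability at least $p$.

Take $\kappa=1/4$. We have $n\rho^2\log\Gamma=512\,n\alpha^2\log^2\Gamma\le512c_1^2d$ and $\log(m/\delta)\le\log\Gamma$. So (1) holds for small $c_1$ and large $C_1$. Theorem 1 bounds the failure probability on average over $\theta$, so it is at most $\delta$ for some $\theta$. The number of named records is then at least
$$\frac{\log M}{4I(\rho)}\ge\frac{\log M}{2048\,\alpha^2\log\Gamma}\ge\frac{c_1d}{\alpha^2\log\Gamma}.$$
This proves the corollary. ∎

## D Proof of Proposition 2

Let $f_\theta(x)=(-1)^{\theta\cdot x}$ with $x$ uniform in $\mathbb F_2^d$. Set $\kappa=d^{-1/8}$, $\delta=1/d$, and
$$n=\left\lceil\frac{(1+\kappa)(d+m)\log2}{m\,I(\rho)}\right\rceil .$$
Each client privately draws one uniform shift $r\in\mathbb F_2^d$ and one uniform sign $s$. It sends the records $(x_j+r,\ sy_j)$ in uniformly random order.

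(a) For an index $\theta'$ and a client, average $\prod_j(1+\rho\chi_{\theta'})$ and $\prod_j(1-\rho\chi_{\theta'})$, both taken over the records sent. Let $S_{\theta'}$ be the product of these averages over the clients. The server outputs a maximizer.

For $\theta'\ne\theta$, the signs $\chi_{\theta'}$ of the sent records are independent and fair, so $\mathbb ES_{\theta'}=1$. Thus all wrong indices stay below $2^{(1+\kappa/2)d}$ with probability $1-o(1)$.

For $\theta'=\theta$, one of the two products equals $L(D^i)$. Hence $S_\theta\ge2^{-m}\prod_iL(D^i)$. Chebyshev's inequality, as in App. B, shows that this exceeds $2^{(1+\kappa/2)d}$ with probability $1-o(1)$.

(b) Fix $\theta$, a client and a slot $j$. The signs $e_l=y_lf_\theta(x_l)$ are iid and independent of the features. Given $x_j$ and all the $e_l$, the shifted features are iid uniform, and $sf_\theta(r)$ is an independent fair sign. Because the order is random, the conditional law of the message depends only on $B=\sum_le_l$. The other clients' messages are independent of this client.

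So the mutual information between the transcript and the record $(x_j,y_j)$ is at most that between $B$ and $e_j$. The $e_l$ are iid, $B$ is symmetric in them, and $B$ takes $n+1$ values. The latter information is therefore at most $\log(n+1)/n$. By Pinsker's inequality, every record-wise score has AUC at most
$$\frac12+\sqrt{\frac{\log(n+1)}{2n}}=\frac12+o(1).$$

(c) The left side of (1) is $O(\sqrt d\log d)$, and the right side is $d^{3/4}\log2$. By (a), the run is successful with probability $1-o(1)$. Theorem 1 then gives at least $(1-3\kappa)d\log2/I(\rho)=(1-o(1))N$ names and no mistake, with probability $1-o(1)$. ∎
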